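# On the Oracles Needed for Optimistic Reflection in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain showed that some class of recursive functions is finitely learnable with reflection, although no consistent learner with optimistic reflection learns it. We determine exactly which oracles remove this separation. The same oracles are needed if the learner only has to succeed with a fixed positive probability, and only has to explain $g(n)$ out of $n$ data, for any unbounded recursive $g$. Without an oracle, the separation holds if and only if $g$ is unbounded, whether or not $g$ is recursive. One class witnesses all the negative results.

*Key words:* Inductive Inference, Reflection, Consistency, Oracles, Probabilistic Learning.

## 1 Introduction

In Gold's model [Gol67], a learner reads the graph of a recursive function piece by piece and proposes programs for it. In **Ex**-learning the proposals must settle on a correct program. In finite learning (**Fin**) the first proposal must be correct. A consistent learner (**Cons**) is an **Ex**-learner whose proposals always reproduce the data read so far [Bār74,BB75].

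Jantke [Jan95] and Grieser [Gri08] studied learners that also assess their own competence. Such a learner has a *reflection function*, which eventually accepts the data of a learnt function, and eventually rejects data that fit no learnt function. The reflection is *optimistic* if a rejection is never mistaken. Answering questions of Grieser, Jain [Jai09] proved that
$$\mathbf{Fin\text{-}Refl}-\mathbf{Cons\text{-}oRefl}\neq\emptyset .$$
His diagonalization simulates one deterministic computable learner and exploits its consistency with the latest datum. There are three natural ways to give the optimistic learner more power.

(1) *Weaker consistency.* Akama and Zeugmann [AZ08] allow a conjecture to ignore a fixed number of recent data. We ask only that it explain some $g(n)$ of the $n$ data seen, where $g$ may grow arbitrarily slowly.

(2) *Teams and randomization.* The task may be shared among finitely many learners [Smi82], or success may be required only with some probability $p>0$ [Pit89].

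(3) *Oracles.* The learner and its reflection function may consult an oracle. Adleman and Blum [AB91] showed that exactly the high oracles permit **Ex**-learning of all recursive functions.

In this paper we allow all three at once. Call an oracle *covering* if it turns each program into a decision procedure for a set, in such a way that a program deciding a finite set is turned into a procedure for a finite superset. We construct a class in **Fin-Refl** which, for every unbounded recursive $g$ and every $p>0$, is optimistically learnable relative to $A$ exactly when $A$ is covering. A covering oracle, in turn, lets a deterministic and fully consistent optimistic learner handle any given class in **Fin-Refl**. No recursive oracle is covering, so Jain's theorem is the case $A=\emptyset$, $g(n)=n$, $p=1$.

For learners without an oracle we also treat nonrecursive $g$. Finally, we show that the covering oracles have measure zero, and that they properly include the oracles which are high or of PA degree.

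Two devices are taken from the proof in [Jai09]: recording running times in function values, and steering a function into data that the opponent rejects. We also use the cancellation method for constructing almost everywhere complex functions (see [Blu67]). The main new difficulty is that a recursive function cannot simulate an opponent who has an oracle. We overcome it by Lemma 8 and by building two functions together, at most one of which diagonalizes at any stage.

## 2 Notation and Preliminaries

We write $N$ for the natural numbers, $\varphi$ for an acceptable numbering, $\Phi$ for an associated complexity measure [Blu67], and $K$ for the halting problem. For other notions of recursion theory see [Soa87].

SEQ consists of the finite sequences $\sigma$ of pairs whose set of entries, $\mathrm{content}(\sigma)$, is the graph of a finite function. A *sequence for* a total function $f$ is an infinite sequence listing the whole graph of $f$. As in the proof in [Jai09], these are the infinite sequences under consideration; $f$ need not be recursive.

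A *string* is a finite sequence of numbers. We identify a string $\rho$ with the sequence $(0,\rho(0)),\ldots,(|\rho|-1,\rho(|\rho|-1))$. The prefix relation is written $\subseteq$, concatenation is written $\diamond$, and $f[n]$ is the prefix of $f$ of length $n$. The *canonical* sequence for $f$ is the one with initial segments $f[n]$.

For $\sigma\in\mathrm{SEQ}$, let $\sigma^-$ be the longest string contained in $\mathrm{content}(\sigma)$. Let $z(\sigma)$ be a program for the function that extends $\mathrm{content}(\sigma)$ by zeros. We choose it effectively, and so that it depends only on that function.

A *learner* is a partial computable map from SEQ to $N\cup\{?\}$.

**Definition 1** [Gol67] We write $f\in\mathbf{Ex}(M)$ if, along every sequence for $f$, the learner $M$ is always defined and converges to a program for $f$. We write $f\in\mathbf{Fin}(M)$ if, in addition, its outputs along each such sequence consist of finitely many ?'s followed by repetitions of that program.

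**Definition 2** A *demand* is a function $g:N\to N$ with $g(n)\le n$. A learner $M$ is *$g$-consistent* on $f$ if, whenever $\mathrm{content}(\sigma)$ is an $n$-element subset of $f$, the output $M(\sigma)$ is a program that correctly computes at least $g(n)$ of these pairs. The class $\mathbf{Cons}_g(M)$ consists of the $f\in\mathbf{Ex}(M)$ on which $M$ is $g$-consistent.

The demand $g(n)=n$ gives the usual criterion **Cons** [Bār74]. If the learner must also be total, one obtains $\mathcal R\mathbf{Cons}$ [JB81].

**Definition 3** [Gri08,Jan95] Let $M$ be a learner and $\mathbf I$ one of the above criteria.

(a) A finite sequence is *acceptable* if its content is contained in a member of $\mathbf I(M)$. Otherwise it is *unacceptable*.

(b) A total computable $R:\mathrm{SEQ}\to\{0,1\}$ is a *reflection function* of $M$ if it converges to 1 on every sequence for a member of $\mathbf I(M)$, and to 0 on every infinite sequence with an unacceptable initial segment. We read 1 as *accept* and 0 as *reject*.

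(c) A reflection function is *optimistic* if it rejects only unacceptable sequences.

(d) A class is in **I-Refl** (respectively **I-oRefl**) if it is contained in $\mathbf I(M)$ for some $M$ that has a reflection function (respectively an optimistic one).

The suffix $[A]$ means that both $M$ and $R$ may use the oracle $A$. Conjectures remain ordinary programs. For every demand $g$,
$$\mathbf{Cons\text{-}oRefl}[A]\subseteq\mathbf{Cons}_g\mathbf{\text{-}oRefl}[A]. \tag{1}$$
To see this, let $M'$ output ? where $R$ rejects, and follow $M$ elsewhere. Then $\mathbf{Cons}(M)\subseteq\mathbf{Cons}_g(M')$, and $R$ rejects no data from a member of $\mathbf{Cons}_g(M')$. So $R$ is an optimistic reflection function of $M'$.

Let $\mu$ be the fair coin measure on $\{0,1\}^N$.

**Definition 4** A class $\mathcal C$ is $\mathbf{Cons}_g\mathbf{\text{-}oRefl}[A]$-*identifiable with probability* $p$ if there are oracle machines $M,R$ with the following property. For each $f\in\mathcal C$ there is a measurable set $S_f$ with $\mu(S_f)\ge p$ such that, for all $X\in S_f$, we have $f\in\mathbf{Cons}_g(M^{A,X})$ and $R^{A,X}$ is an optimistic reflection function of $M^{A,X}$ with respect to $\mathbf{Cons}_g$.

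Nothing is required on the remaining coin sequences. A union of finitely many classes from $\mathbf{Cons}_g\mathbf{\text{-}oRefl}[A]$ is identifiable with positive probability, by choosing one of the learners at random.

**Definition 5** An oracle $A$ is *covering* if there are uniformly $A$-recursive sets $U_0,U_1,\ldots$ such that, whenever $\varphi_i$ is the characteristic function of a finite set $Y$, the set $U_i$ is finite and contains $Y$.

Membership in $U_i$ must be decided even when $\varphi_i$ is partial. No recursive oracle is covering. Indeed, given uniformly recursive sets $U_i$, the recursion theorem provides an $i$ such that $\varphi_i(x)=1$ if $x$ is the least number outside $U_i$, and $\varphi_i(x)=0$ otherwise. The requirement fails for this $i$.

## 3 Main Result

**Theorem 6** *There is a class $\mathcal C\in\mathbf{Fin\text{-}Refl}$ such that the following are equivalent for every oracle $A$, every unbounded recursive demand $g$, and every $p$ with $0<p\le1$.*

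(a) *$\mathcal C$ is $\mathbf{Cons}_g\mathbf{\text{-}oRefl}[A]$-identifiable with probability $p$.*

(b) *$A$ is covering.*

(c) $\mathbf{Fin\text{-}Refl}\subseteq\mathcal R\mathbf{Cons\text{-}oRefl}[A]$.

By (1), statement (c) implies (a). We define $\mathcal C$ and then prove the other two implications. The learners we construct work for arbitrary input order, while the negative arguments use only canonical sequences.

### 3.1 The class

A string $\tau$ is *near* a string $\sigma$ if $\sigma\subseteq\tau$ and either $\tau=\sigma$ or $|\tau|\le\tau(|\sigma|)$. In that case every string between $\sigma$ and $\tau$ is also near $\sigma$. A total function has only finitely many prefixes near a given string.

A *plan* is a program $j$, viewed as computing a partial map from strings to strings. If $\varphi_j(\sigma)$ is a proper extension $\tau$ of $\sigma$, we say that $j$ *moves* from $\sigma$, *via* $\tau$, to $\tau\diamond\Phi_j(\sigma)$. The move is *short* if $\tau$ is near $\sigma$, and *long* otherwise.

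Code the nonempty lists $J=(j_0,\ldots,j_k)$ of plans effectively and bijectively by numbers. The *run* of $J$ starts at the string whose only entry is the code of $J$. Each move is made by $j_r$, where $r$ is the number of long moves made so far. The run ends if $r>k$ or if $j_r$ has no move. The strings at which runs start or arrive are called *checkpoints*.

Let $\mathcal C$ consist of the unions of the infinite runs. These are recursive functions.

**Lemma 7** $\mathcal C\in\mathbf{Fin\text{-}Refl}$.

Proof. The learner waits for the value at 0 and outputs a program for the union of the corresponding run. It finitely identifies exactly $\mathcal C$.

Given a nonempty string $\rho$, one can compute its longest prefix that is a checkpoint. Indeed, $\rho(0)$ determines the run, and any move arriving at a prefix of $\rho$ has complexity at most the largest entry of $\rho$. Accept $\sigma\in\mathrm{SEQ}$ iff $\sigma^-$ is nonempty and near its longest checkpoint prefix.

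A function outside $\mathcal C$ has a last checkpoint prefix, so its data are eventually always rejected. An infinite run has only finitely many long moves, so the data of a function in $\mathcal C$ are eventually always accepted. ∎

### 3.2 Preparing the lower bound

Suppose that $M,R$ identify $\mathcal C$ as in Definition 4, with $p>0$. In this subsection $g$ can be any demand. We omit the superscript $A$.

Fix a rational $\varepsilon$ with $0<3\varepsilon<p$. As $\mathcal C$ is countable, $S=\bigcup_{f\in\mathcal C}S_f$ is measurable. Fix a finite union $B$ of cylinders with $\mu(B\mathbin\triangle S)<\varepsilon$. For strings $\sigma\subseteq\tau$, put
$$\begin{aligned}
D(\tau)&=\{X: R^X\text{ rejects some prefix of }\tau\},\\
E(\sigma,\tau)&=\{X\in D(\tau): R^X\text{ accepts every prefix of }\sigma\}.
\end{aligned}$$
Both sets grow with $\tau$, and $E(\sigma,\tau)\subseteq D(\tau)-D(\sigma)$. They are uniformly effectively open relative to $A$. For such sets, the assertion that the measure exceeds a given rational is $A$-r.e. All searches involving measures below are of this kind.

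We shall use three facts.

(F1) *If $X\in S-D(\sigma)$ and $\sigma\subseteq\tau$, then either $M^X(\tau)$ is a program agreeing with $\tau$ on at least $g(|\tau|)$ arguments, or $X\in\bigcup_u E(\sigma,\tau\diamond0^u)$.* The first alternative holds if $\tau$ is acceptable for $M^X$. Otherwise the total function $R^X$ converges to 0 on $\tau\diamond0^\infty$, which gives the second.

(F2) *If $f\in\mathcal C$, $X\in S_f$ and $\sigma\subseteq f$, then $X\notin D(\sigma)$.* This follows from optimism.

(F3) *For each $f\in\mathcal C$ and each infinite sequence of sets of measure greater than $1-2\varepsilon$, some $X\in S_f\cap B$ belongs to infinitely many of them.* The points belonging to infinitely many of the sets have measure at least $1-2\varepsilon$, whereas $\mu(S_f\cap B)>p-\varepsilon>2\varepsilon$.

The next lemma gives every plan a starting point from which its first long move meets few new rejections.

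**Lemma 8** *There is an $A$-recursive map $j\mapsto\sigma_j$ with the following properties. Let the plan $j$ move repeatedly, starting from $\sigma_j$.*

(a) *If it makes infinitely many moves, all short, then the resulting function is in $\mathcal C$.*

(b) *If its first long move is via $\tau$, then $\mu(D(\tau)-D(\sigma_j))<\varepsilon$.*

Proof. Choose $k$ with $k\varepsilon\ge1$, and consider lists $J=(j_0,\ldots,j_k)$. Let $c_0(J)$ be the initial checkpoint of $J$. Let $c_r(J)$ be the checkpoint reached by its $r$-th long move, if there is one. For $0\le r\le k+1$ consider the statement

> $P_r$: for all $j_r,\ldots,j_k$ there are $j_0,\ldots,j_{r-1}$ such that $c_r(J)$ exists and $\mu(D(c_r(J)))>(r-1)\varepsilon$.

The statement $P_0$ is true and $P_{k+1}$ is false. Fix $r\le k$ such that $P_r$ is true and $P_{r+1}$ is false. Fix $j_{r+1},\ldots,j_k$ witnessing the failure of $P_{r+1}$.

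Given $j$, put $j_r=j$. Using $A$, search for $j_0,\ldots,j_{r-1}$ as in $P_r$, and let $\sigma_j=c_r(J)$. From this checkpoint, the run of $J$ follows $j$ up to and including its next long move. This gives (a).

In the situation of (b), $c_{r+1}(J)$ exists and extends $\tau$. By the choice of $j_{r+1},\ldots,j_k$, we have $\mu(D(\tau))\le r\varepsilon$. The subset $D(\sigma_j)$ has measure greater than $(r-1)\varepsilon$, which gives (b). ∎

Say that $i$ *reaches* $s$ if $\varphi_i(x)=0$ for all $x<s$. An *alarm* is a partial $\{0,1\}$-valued function $a$ such that:

(A1) $a(i,s)$ is defined whenever $i$ reaches $s$;

(A2) if $i$ reaches $s$ and $\varphi_i(s){\downarrow}\ne0$, then $a(i,s)=1$;

(A3) if $\varphi_i$ is the constant zero function, then $a(i,s)=0$ for almost all $s$.

**Lemma 9** *If there is a partial $A$-recursive alarm, then $A$ is covering.*

Proof. Given $i$, let $m_0=0$ and
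$$m_{k+1}=m_k+1+\sum_{x<m_k}\Phi_i(x).$$
If a summand is undefined, put $m_{k+1}=\infty$ and stop. The blocks $[m_k,m_{k+1})$ partition $N$. Since $\Phi$ has a recursive graph, the number $k$ of the block containing $y$ is computable from $i$ and $y$.

Let $\beta(k)$ be the sum of $\varphi_i$ over block $k$, provided that the block is finite and all these values exist. This function is partial recursive, uniformly in $i$. If $m_k$ is finite, then $\beta(0),\ldots,\beta(k-2)$ are defined. Let $h(i,r)$ be an effectively obtained program for $s\mapsto\beta(r+2s)$.

For $y$ in block $k$, compute the least $r\le k$ of the same parity as $k$ such that $\beta$ vanishes at $r,r+2,\ldots,k-2$. (For $r=k$ the condition is empty.) Put
$$y\in U_i\iff a\bigl(h(i,r),(k-r)/2\bigr)=1 .$$
By (A1), the sets $U_i$ are uniformly $A$-recursive.

Suppose that $\varphi_i$ is the characteristic function of a finite set $Y$. Then all blocks are finite, and $Y\subseteq U_i$ by (A2). For all large $k$ of a given parity the same $r$ is chosen, and $\varphi_{h(i,r)}$ is constantly zero. Hence $U_i$ is finite by (A3). ∎

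### 3.3 Proof that (a) implies (b)

We keep the setting of Section 3.2, with $g$ now recursive and unbounded, and construct an alarm.

*Windows.* Let $\ell_0=1$. Let $n_s$ be least with $g(n_s)>\ell_s+1$, and put
$$\ell_{s+1}=n_s+1,\qquad I_s=\{x:\ell_s<x<n_s\}.$$
Any $g(n_s)$ arguments below $n_s$ include a member of $I_s$. For $|\sigma|\le\ell_s$ and $c\in\{0,1\}$, let
$$w_s(\sigma,c)=\sigma\diamond n_s\diamond c^{\,n_s-|\sigma|-1}.$$
This string has length $n_s$, is near $\sigma$, and equals $c$ throughout $I_s$. None of its proper extensions is near $\sigma$.

*Two plans.* Fix a recursive list $(b_r,q_r)_{r\in N}$ in which every element of $\{0,1\}\times N$ occurs infinitely often. Given $i$, perform the following selection successively at the stages $s$ for which $i$ reaches $s+1$.

Call a program $q$ *fast at $s$* if, for some $x\in I_s$, we have $\varphi_q(x)=0$ and $\Phi_q(x)\le\Phi_i(s)$. *Select* the least $r\le s$, if any, such that $r$ was not selected earlier and $q_r$ is fast at $s$.

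For $b\in\{0,1\}$, the plan $j(i,b)$ acts on $\sigma$ by finding the least $s$ with $|\sigma|\le\ell_s$ and executing the following stage.

Stage $s$

1. Wait until $i$ is seen to reach $s$ and $\varphi_i(s)$ converges.
2. If $\varphi_i(s)=0$, output $w_s(\sigma,c)$. Here $c=1$ if some $r$ with $b_r=b$ is selected at $s$, and $c=0$ otherwise.
3. If $\varphi_i(s)\ne0$, output $w_s(\sigma,0)\diamond0^{\Phi_i(s)+1}$.

End Stage $s$

These plans use no oracle and are obtained effectively from $i$ and $b$. Step 2 gives a short move to a string of length $\ell_{s+1}$. Step 3 gives a long move.

*The alarm.* Using $A$, compute the strings $\sigma^b=\sigma_{j(i,b)}$ of Lemma 8. Let $s_0$ be least with $|\sigma^0|,|\sigma^1|\le\ell_{s_0}$. Put $a(i,s)=1$ for $s<s_0$.

Suppose that $i$ reaches $s\ge s_0$. Starting at $\sigma^b$, the plan $j(i,b)$ arrives, after zero or more short moves, at a string $\sigma^b_s$ on which it executes stage $s$. Compute $\tau^b_s=w_s(\sigma^b_s,0)$. Let $G^b_s(u)$ consist of those $X$ for which at least one of the following holds:

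- $X\notin B$;
- $X\in D(\sigma^b)$;
- $M^X(\tau^b_s)$ is a program $q$ such that $\varphi_q(x)=0$ and $\Phi_q(x)\le u$ for some $x\in I_s$.

Search for a number $u$ and a verification of one of these statements:

(I) $\mu(E(\sigma^b,\tau^b_s\diamond0^u))>\varepsilon$ for some $b$;

(II) $\mu(G^b_s(u))>1-2\varepsilon$ for both $b$.

If the number found satisfies $\Phi_i(s)\le u$, put $a(i,s)=\min(1,\varphi_i(s))$. Otherwise put $a(i,s)=0$ if the search ended with (I), and $a(i,s)=1$ if it ended with (II).

*Verification of (A1).* Suppose that (I) holds for no $u$. Then, for each $b$, the increasing union $\bigcup_uE(\sigma^b,\tau^b_s\diamond0^u)$ has measure at most $\varepsilon$. By (F1) and the choice of $I_s$, every $X$ outside $\bigcup_uG^b_s(u)$ belongs to that union or to $B-S$. So $\bigcup_uG^b_s(u)$ has measure greater than $1-2\varepsilon$. Hence (II) holds for large $u$, and the search terminates.

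*Verification of (A2).* Suppose that $i$ reaches $s$, that $\varphi_i(s){\downarrow}\ne0$, and that $a(i,s)=0$. Then $s\ge s_0$, and the search ended with (I), for some $b$ and some $u<\Phi_i(s)$. The first long move of $j(i,b)$, started at $\sigma^b$, is via an extension $\tau$ of $\tau^b_s\diamond0^u$. Thus $\mu(D(\tau)-D(\sigma^b))>\varepsilon$, contrary to Lemma 8(b).

*Verification of (A3).* Let $\varphi_i$ be constantly zero. By Lemma 8(a), the two plans produce functions $f^0,f^1\in\mathcal C$. Suppose that $a(i,s)=1$ for infinitely many $s\ge s_0$. For each such $s$, the search ended with (II) and a number $u_s<\Phi_i(s)$.

At most one number is selected at a stage, so at least one of the two plans uses $c=0$. Hence there is a $b$ such that $\tau^b_s\subseteq f^b$ for infinitely many of these $s$. By (F3), some $X\in S_{f^b}\cap B$ lies in $G^b_s(u_s)$ for infinitely many of the latter. By (F2), it lies there by the third clause.

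On the canonical sequence for $f^b$, the learner $M^X$ converges to a program $q$ for $f^b$. Since $u_s<\Phi_i(s)$, it follows that $q$ is fast at infinitely many stages. Choose $r\ge s_0$ with $(b_r,q_r)=(b,q)$. Each smaller number is selected at most once, so $r$ is selected at some stage $s\ge r\ge s_0$. Then $f^b$ equals 1 throughout $I_s$, whereas $\varphi_q$ has a zero in $I_s$. This is a contradiction.

Thus $a$ is an alarm, and $A$ is covering by Lemma 9. ∎

### 3.4 Proof that (b) implies (c)

We first put finite learners with reflection into a normal form.

**Lemma 10** *Every class in $\mathbf{Fin\text{-}Refl}$ is contained in a class $\mathcal D$ for which there are a recursive set $T$ of strings and a computable function $e$ as follows. The function $e$ is defined on the strings having a prefix in $T$, and its value does not change under extension. Moreover:*

(a) *If $f\in\mathcal D$, then almost all prefixes of $f$ are in $T$, and the value of $e$ along $f$ is a program for $f$.*

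(b) *If $f\notin\mathcal D$, then only finitely many prefixes of $f$ are in $T$.*

(c) *Each $\varphi_{e(\rho)}$ either has finite domain or belongs to $\mathcal D$.*

Proof. Let $F$ be a finite learner for the class, with reflection function $Q$, and put $\mathcal D=\mathbf{Fin}(F)$. Let $\rho\in T$ iff $Q(\rho)=1$ and $F$ outputs a number on some prefix of $\rho$ within $|\rho|$ steps. If $\rho$ has a prefix in $T$, let $e_0(\rho)$ be the first number found in this test for the shortest such prefix. Then (a) holds for $e_0$.

Suppose that $f$ has infinitely many prefixes in $T$. Then $Q$ does not converge to 0 along $f$, so each prefix $\rho$ of $f$ extends to a member of $\mathcal D$. For long $\rho$ this member must be $\varphi_{e_0(\rho)}$, which is independent of $\rho$. Hence $f\in\mathcal D$, proving (b).

Let $e(\rho)$ be a program, obtained effectively from $e_0(\rho)$, for the union of all strings in $T$ that are contained in $\varphi_{e_0(\rho)}$. This preserves (a), and (c) follows from (b). ∎

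Let $A$ be covering, and take $\mathcal D,T,e$ from Lemma 10. For total $\varphi_q$, let
$$Y_q=\{n:(\exists m\ge n)\,[\,\varphi_q[m]\notin T\text{ and }(\exists x<n)\ \Phi_q(x)>m\,]\}.$$
The quantifier on $m$ is bounded by the running times. So a program deciding $Y_q$ can be obtained uniformly from $q$. If $\varphi_q\in\mathcal D$, then $Y_q$ is finite. After reindexing, we therefore have uniformly $A$-recursive sets $U_q$ such that $U_q$ is a finite superset of $Y_q$ whenever $\varphi_q\in\mathcal D$.

Write $\rho^*$ for the string $\rho$ with its trailing zeros removed. For $\sigma\in\mathrm{SEQ}$, let $n(\sigma)$ be the least number exceeding all arguments in $\sigma$. We use three $A$-recursive notions.

- A string $\rho$ is *held* if $e(\rho^*)$ is defined and $U_{e(\rho)}$ is disjoint from the interval $[\,|\rho^*|,|\rho|\,]$.
- A string is *refuted* if it has prefixes $\eta\subseteq\eta'$ such that $\eta$ is held, $\eta'\notin T$, and the following check fails: for all $x<|\eta|$, $\Phi_{e(\eta)}(x)\le|\eta'|$ and $\varphi_{e(\eta)}(x)=\eta(x)$.
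- A sequence $\sigma\in\mathrm{SEQ}$ is *safe* if $\sigma^-$ is held and $U_{e(\sigma^-)}$ is disjoint from $[\,|\sigma^-|,n(\sigma)\,]$.

These definitions give
$$\sigma\text{ safe and }\mathrm{content}(\sigma)\subseteq f\quad\Longrightarrow\quad f[n(\sigma)]\text{ is held}. \tag{2}$$

If $\sigma^-$ is refuted, put $R(\sigma)=0$ and $M(\sigma)={?}$. Otherwise put $R(\sigma)=1$ and
$$M(\sigma)=\begin{cases}e(\sigma^-)&\text{if $\sigma$ is safe,}\\ z(\sigma)&\text{otherwise.}\end{cases}$$
Both functions are total and $A$-recursive.

*First, $\mathcal D\subseteq\mathbf{Cons}(M)$.* Let $f\in\mathcal D$, and let $q$ be the value of $e$ along $f$. If $f[n]$ is held, then $n\notin U_q$, and so $n\notin Y_q$. Thus no prefix of $f$ is refuted. All conjectures on data from $f$ are $q$ or $z(\sigma)$, and these are consistent.

If $f$ has infinitely many nonzero values, then $\sigma$ is safe once $\sigma^-$ is long enough, because $U_q$ is finite. Otherwise write $f=\rho\diamond0^\infty$ with $\rho=\rho^*$. If $e(\rho)$ is defined and $U_q$ has no element $\ge|\rho|$, then again $\sigma$ is eventually always safe. If not, $M$ eventually always outputs $z(\sigma)$, which becomes a fixed program for $f$. In every case $M$ converges correctly.

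*Second, if a total function $f$ has no refuted prefix, then all its finite subsets are acceptable.* We may assume $f\notin\mathcal D$. Almost all prefixes of $f$ lie outside $T$, so each held prefix $\eta$ of $f$ satisfies $\eta\subseteq\varphi_{e(\eta)}$. There are only finitely many held prefixes, since otherwise $\varphi_{e(\eta)}=f$, contrary to Lemma 10(c).

Take any $n$ exceeding their lengths and all the corresponding values $\Phi_{e(\eta)}(x)$, $x<|\eta|$. Put $f'=f[n]\diamond0^\infty$. As $f[n]$ is not held, neither is any of its extensions by zeros. Hence $f'$ has the same held prefixes as $f$.

No prefix of $f'$ is refuted. Indeed, a witness $\eta'$ of length at most $n$ would also be a prefix of $f$, and for longer $\eta'$ the check succeeds. By (2), every safe sequence of data from $f'$ is contained in a held prefix $\eta$, and thus in $\varphi_{e(\eta)}$. So $M$ is consistent on $f'$. Once $|\sigma^-|\ge n$, it outputs the fixed program $z(\sigma)$ for $f'$. Therefore $f'\in\mathbf{Cons}(M)$. Since $n$ can be arbitrarily large, the assertion follows.

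*Finally, $R$ is an optimistic reflection function of $M$.* If $R(\sigma)=0$, then $M(\sigma)={?}$, so $M$ is consistent on no function containing $\mathrm{content}(\sigma)$. Thus $R$ accepts all acceptable sequences. If a sequence for $f$ has an unacceptable initial segment, then $f$ has a refuted prefix by the second assertion. Extensions of refuted strings are refuted, so $R$ converges to 0.

This completes the proof of Theorem 6. ∎

**Corollary 11** *If $A$ is not covering and $g$ is an unbounded recursive demand, then $\mathcal C$ is not a finite union of classes from $\mathbf{Cons}_g\mathbf{\text{-}oRefl}[A]$. In particular, it is not a finite union of classes from $\mathbf{Cons\text{-}oRefl}$.*

## 4 Arbitrary Demands

In Theorem 6, the recursiveness of $g$ was used to compute the windows. We do not know whether this hypothesis can be dropped for all oracles. It can be dropped when there is no oracle.

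**Theorem 12** *Let $g$ be any demand, and let $\mathcal C$ be the class of Section 3.1.*

(a) *If $g$ is unbounded, then $\mathcal C$ is not $\mathbf{Cons}_g\mathbf{\text{-}oRefl}$-identifiable with any probability $p>0$.*

(b) *If $g$ is bounded, then $\mathbf{Fin\text{-}Refl}\subseteq\mathbf{Cons}_g\mathbf{\text{-}oRefl}$.*

Proof. (a) Suppose otherwise, and use Section 3.2 with $A=\emptyset$. Let $G(\sigma,\tau)$ consist of those $X$ such that $X\notin B$, or $X\in D(\sigma)$, or $M^X(\tau)$ is a number greater than $|\sigma|$. Define a plan $j$ which, on input $\sigma$, searches for and outputs a proper extension $\tau$ satisfying one of these conditions:

(i) $\tau$ is near $\sigma$ and $\mu(G(\sigma,\tau))>1-2\varepsilon$;

(ii) $\tau$ is not near $\sigma$ and $\mu(E(\sigma,\tau))>\varepsilon$.

The search does not refer to $g$. To see that it terminates, choose $n$ with $g(n)>|\sigma|$. Choose $v\ge n$ different from all defined values $\varphi_q(x)$ with $q\le|\sigma|$ and $x<n$. Then $\tau=\sigma\diamond v^{\,n-|\sigma|}$ is near $\sigma$, and no program $q\le|\sigma|$ agrees with it on $g(n)$ arguments. By (F1), the complement of $G(\sigma,\tau)$ is contained in
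$$(B-S)\cup\bigcup_uE(\sigma,\tau\diamond0^u).$$
If the union over $u$ has measure greater than $\varepsilon$, then $\tau\diamond0^u$ satisfies (ii) for large $u$. Otherwise $\tau$ satisfies (i).

Start $j$ at $\sigma_j$. Lemma 8(b) excludes a first move of type (ii). So all moves have type (i), and they produce some $f\in\mathcal C$. By (F3), some $X\in S_f\cap B$ belongs to $G(\sigma,\tau)$ for infinitely many of the moves. By (F2), the conjectures of $M^X$ on $f$ are then unbounded. This contradicts their convergence.

(b) Let $g\le c$, and take $\mathcal D,T,e$ from Lemma 10. If $\sigma^-\notin T$, output $z(\sigma)$. Otherwise output $e(\sigma^-)$, patched to agree with the first $c$ distinct pairs of $\sigma$, or with all of them if there are fewer.

This learner is $g$-consistent on every function. By Lemma 10, it identifies $\mathcal D$ and all functions that are almost everywhere zero. Every finite sequence is therefore acceptable, and the constant 1 is an optimistic reflection function. ∎

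## 5 Covering Oracles

An oracle $A$ is *low* if $A'\le_TK$, and *high* if $K'\le_TA'$. By Martin's theorem [Mar66], a high oracle computes a function that eventually dominates each recursive function. An oracle has *PA degree* if it computes a separating set for every pair of disjoint r.e. sets. It then computes a *diagonally nonrecursive* function, that is, a total $d$ with $d(x)\ne\varphi_x(x)$ whenever the latter is defined.

Jockusch [Joc72] showed that some uniformly $A$-recursive family contains all recursive sets iff $A$ is high or of PA degree. Definition 5 resembles this property, but is strictly weaker.

**Proposition 13**

(a) *The covering oracles have measure zero.*

(b) *Every oracle that is high or of PA degree is covering.*

(c) *Some low covering oracle computes no diagonally nonrecursive function.*

Proof. (a) The oracles for which a fixed machine computes sets $U_i$ as in Definition 5 form a Borel set. Suppose that one such set has positive measure. Running that machine on the coin sequence in the construction of Section 3.4 identifies $\mathcal C$ with positive probability and no further oracle. By Theorem 6, $\emptyset$ would be covering, which is false. There are only countably many machines, so (a) follows.

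(b) If $d\le_TA$ eventually dominates every recursive function, put $x$ into $U_i$ unless $\Phi_i(x)\le d(x)$ and $\varphi_i(x)=0$. If $A$ has PA degree, take as $U_i$ the columns of an $A$-recursive set containing $Z_1$ and disjoint from $Z_0$, where
$$Z_0=\{\langle i,x\rangle:\varphi_i(x)=0\},\qquad Z_1=\{\langle i,x\rangle:\varphi_i(x)=1\}.$$

(c) We force the jump, in the manner of the low basis theorem [JS72]. Consider triples $(n,H,L)$, where $n\in N$, $H$ is a recursive set given by a decision program, and $L$ is a finite set of pairs. The *candidates* of the triple are the sets $W$ that agree with $H$ below $n$ and satisfy $H\subseteq W\subseteq H\cup Z_0$. The triple is a *condition* if $H\cap Z_1=\emptyset$ and $\varphi^W_t(x)$ diverges for every candidate $W$ and every $(t,x)\in L$.

If $\varphi_t^W(x)$ converges for some candidate, then it does so for one that differs finitely from $H$. Such a candidate can be searched for effectively. Hence $K$ decides whether one exists, and also whether a triple is a condition.

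To *decide* $(t,x)$ at a condition, proceed as follows. If the search succeeds, replace $H$ by the first candidate found, and increase $n$ beyond the use of the computation. This only shrinks the set of candidates. If the search fails, add $(t,x)$ to $L$. Either way we obtain a condition.

Start with $(0,\emptyset,\emptyset)$. At stage $t=\langle i,m\rangle$, do the following using $K$.

1. Decide $(t,t)$.
2. By the recursion theorem, find $x$ such that $\varphi_x(x)$ performs the search for $(t,x)$ at the current condition and returns the value of the computation found. Decide $(t,x)$.
3. Add $\{\langle i,y\rangle:y\ge m,\ \langle i,y\rangle\ge n\}$ to $H$, provided that the result is a condition. Then increase $n$.

Let $A$ be the union of the sets $H$. At every point of the construction, $A$ agrees with $H$ below $n$. So the computations found are preserved. If $(t,x)$ enters $L$, then $\varphi^A_t(x)$ diverges, since a convergent computation would also be one for a later $H$, which is a candidate of its own condition.

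Step 1 therefore makes $A$ low. Step 2 ensures that $\varphi^A_t(x)$ diverges or equals $\varphi_x(x)$, so $A$ computes no diagonally nonrecursive function.

Put $U_i=\{y:\langle i,y\rangle\notin A\}$, and let $\varphi_i$ be the characteristic function of a finite set $Y$. Since $A\cap Z_1=\emptyset$, we have $Y\subseteq U_i$. Choose $m$ above all members of $Y$. At stage $\langle i,m\rangle$, the set proposed in step 3 is contained in $Z_0$. Adding it keeps $H$ disjoint from $Z_1$ and only shrinks the set of candidates, so it is added. Hence $U_i$ is finite, and $A$ is covering. ∎
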